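# A proximal Newton framework without the objective gap: Complexity bounds that do not depend on the regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Damped proximal Newton steps reach the quadratic convergence region of $F=f+g$, with $f$ self-concordant and $g$ convex, in $O(1+F(x^0)-F(x^*))$ iterations. We remove $g$ from this bound. A new first phase replaces the objective gap by the smaller of the two Bregman divergences of $f$ alone between $x^0$ and $x^*$. It needs no feasible starting point and allows any maximal monotone operator in place of $\partial g$. When $f$ is a sum of $n$ negative logarithms, we remove the divergences as well: the number of subproblems is polynomial in $\ln n$ and in the Riemannian distance from $x^0$ to $x^*$. Each of the two improvements can be exponential. For graph learning, the first method retains an inversion-free iteration.

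## 1. Introduction

The edges of a Gaussian graphical model on $p$ nodes are the nonzero off-diagonal entries of its precision matrix. Given an empirical covariance $\widehat\Sigma\succeq0$ and $\rho>0$, a standard estimate of this matrix is

$$\Theta^*=\arg\min_{\Theta\succ0}\Big\{\underbrace{-\log\det\Theta+\operatorname{tr}(\widehat\Sigma\Theta)}_{f(\Theta)}+\underbrace{\rho\|\operatorname{vec}\Theta\|_1}_{g(\Theta)}\Big\}.\tag{1}$$

Tran-Dinh, Kyrillidis and Cevher (2013; 2015) treat (1) as an instance of minimizing $F=f+g$ with $f$ self-concordant. Their two-phase proximal Newton method solves $O(1+\Delta+\ln\ln(1/\varepsilon))$ subproblems, where $\Delta:=F(x^0)-F(x^*)$ (2013, Theorem 3.6).

The local part of this analysis was sharpened by Li et al. (2017) and Tran-Dinh et al. (2017), and for $g=0$ by Hildebrand (2020). For the global part, Dvurechensky and Nesterov (2024) obtain $\sqrt\Delta$ when $g=0$, up to a logarithmic factor involving the diameter of a level set. Tran-Dinh et al. (2018) analyze a composite homotopy when $g$ is Lipschitz in the local norms or $f$ is a barrier. Tran-Dinh et al. (2017) solve monotone inclusions with a $\nu$-self-concordant barrier at a cost proportional to $\sqrt\nu$. For linear objectives on bounded sets, Nesterov and Nemirovski (2008) compare the central path with a shortest curve and lose a factor $O(\nu^{1/4})$.

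The gap $\Delta$ can be a poor measure of difficulty. A steep penalty makes it arbitrarily large, and a violated constraint makes it infinite, although every subproblem treats $g$ exactly.

**Contributions:** Let $P$ and $Q$ be the two Bregman divergences of $f$ between $x^0$ and $x^*$. Put $D:=\min\{P,Q\}$ and $L:=|\ln(P/Q)|$. One always has $D\le\Delta$.

1. For every self-concordant $f$, every regularizer and every $x^0\in\operatorname{dom}f$, we reach the quadratic convergence region with $O(1+D)$ subproblems. With one tuned parameter the count is $O(1+\sqrt{D(1+L)})$, and tuning costs at most a factor $O(\ln^2(2+L))$ (Theorem 3.4 and Corollary 3.6). For $g=0$ we follow the classical path. The new point is that no regularizer, and no maximal monotone operator, worsens the bound.
2. For $f=-\sum_{i=1}^n\ln x_i$ and every regularizer, $O(R^4(R+\ln n)^2\ln(2n))$ subproblems suffice, where $R$ is one plus the Riemannian distance from $x^0$ to $x^*$ (Theorem 3.7). This count can be polylogarithmic in $n$ when $P$, $Q$, $\Delta$ and $\nu$ are all $\Omega(n)$.

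Several ingredients are borrowed. Riemannian length as a measure of work is due to Nesterov and Todd (2002), and Nesterov and Nemirovski (2008) bound such lengths by increments of the barrier. Permenter (2020) uses the symmetrized divergence as a potential on symmetric cones. Contraction toward a base point appears in Doikov and Nesterov (2023). Our second algorithm uses the vanishing shifts of infeasible interior-point methods (Kojima et al., 1993) and the weight doubling of Clarkson (1995).

**Paper outline:** Section 2 fixes the setting. Section 3 gives the algorithms and their complexity, Section 4 returns to (1), and Section 5 compares the bounds on examples. Technical lemmas are proved in the supplementary material.

## 2. Preliminaries

**Basic definitions:** Throughout, $f$ is closed and convex with open domain in $\mathbb R^n$. On this domain it is $C^3$, has $\nabla^2f\succ0$, and satisfies $|\nabla^3f(x)[h,h,h]|\le2\|h\|_x^3$. Here $\|h\|_x^2:=h^T\nabla^2f(x)h$, and $\|\cdot\|_x^*$ denotes the dual norm. We write

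$$D_f(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$

Let $r:=\|y-x\|_x$. By Nesterov (2004, Section 4.1), $D_f(y,x)\ge r-\ln(1+r)$. Moreover, if $r<1$, then $y\in\operatorname{dom}f$ and

$$\begin{gathered}(1-r)^2\nabla^2f(x)\preceq\nabla^2f(y)\preceq(1-r)^{-2}\nabla^2f(x),\\ \|\nabla f(y)-\nabla f(x)-\nabla^2f(x)(y-x)\|_x^*\le r^2/(1-r).\end{gathered}\tag{2}$$

The Riemannian distance $\operatorname{dist}(x,y)$ is the infimum of $\int\|\dot z\|_{z}$ over curves $z$ from $x$ to $y$. It satisfies

$$\operatorname{dist}(x,y)\ge\ln(1+r),\qquad \operatorname{dist}(x,y)\le-\ln(1-r)\ \text{ if } r<1.\tag{3}$$

Indeed, (2) gives $\|\dot z(t)\|_x\le e^t$ along any unit-speed curve from $x$, and integration yields the first bound. The second follows by integrating (2) along the segment.

**Problem statement:** For a maximal monotone operator $A$, we seek $x^*$ with

$$0\in\nabla f(x^*)+A(x^*).\tag{4}$$

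We assume that $x^*$ exists. It is unique because $\nabla f$ is strictly monotone. Fix $x^0\in\operatorname{dom}f$ with $x^0\neq x^*$, and set

$$P:=D_f(x^*,x^0),\qquad Q:=D_f(x^0,x^*).$$

Composite minimization is the case $A=\partial g$, with $g$ proper, closed and convex. There $-\nabla f(x^*)\in\partial g(x^*)$, and the subgradient inequality gives $Q\le\Delta$.

We use three facts about a maximal monotone $B$ (Rockafellar and Wets, 1998, Chapter 12). Its graph is closed. For $H\succ0$, the inverse of $H+B$ is single-valued and defined everywhere. Finally, $\nabla f+B$ is maximal monotone if $\operatorname{dom}B$ meets the open set $\operatorname{dom}f$.

**Proximal Newton direction:** The direction $d=d_B(x)$ and the decrement $\lambda_B(x):=\|d\|_x$ are defined by

$$0\in\nabla f(x)+\nabla^2f(x)d+B(x+d).$$

Monotonicity and the Cauchy–Schwarz inequality give

$$\|x+d-y\|_x\le\|w+\nabla f(x)+\nabla^2f(x)(y-x)\|_x^*\quad\text{for all }w\in B(y).\tag{5}$$

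A *subproblem* is an inclusion $0\in q+c\nabla^2f(x)y+A(y)$ in the unknown $y$, with $c>0$. For $A=\partial g$, it minimizes a quadratic plus $g$. As in Tran-Dinh et al. (2013), we count subproblems and assume that they are solved exactly.

## 3. Two-phase contracted proximal Newton method

### 3.1. Full-step scheme

Part (a) of the following lemma is known (Li et al., 2017; Tran-Dinh et al., 2017). The other parts translate decrements into distances.

**Lemma 3.1.** *Let $B$ be maximal monotone and $0\in\nabla f(z)+B(z)$. Put $\lambda:=\lambda_B(x)$ and $x^+:=x+d_B(x)$.*

*(a) If $\lambda<1$, then $\lambda_B(x^+)\le\lambda^2/(1-\lambda)^2$.*

*(b) If $\lambda\le1/5$, then full steps from $x$ converge to $z$, and $\operatorname{dist}(x^+,z)\le0.07$.*

*(c) If $\lambda>1/5$, then $\operatorname{dist}(x,z)>\ln(7/6)$.*

### 3.2. Contracted scheme

Instead of damping the step, we contract the graph of $A$ toward the point $(x^0,-\nabla f(x^0))$. The primal and dual variables are contracted at different rates. Fix $\ell\in\mathbb R$ and define

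$$\varphi(t):=\frac{e^{\ell t}-1}{\ell},\qquad\psi(t):=\frac{1-e^{-\ell t}}{\ell},\qquad a_t:=\frac{\varphi(t)}{\varphi(1)},\qquad b_t:=\frac{\psi(t)}{\psi(1)},$$

with $\varphi(t)=\psi(t)=t$ if $\ell=0$. For $t\in(0,1]$, let

$$A_t(x):=b_t\,A\Big(x^0+\frac{x-x^0}{a_t}\Big)-(1-b_t)\nabla f(x^0).\tag{6}$$

Each $A_t$ is maximal monotone, and $A_1=A$. After a change of variable, computing $d_{A_t}(x)$ is one subproblem.

**Lemma 3.2.** *For each $t\in(0,1]$, the operator $\nabla f+A_t$ has a unique zero $x_t$.*

Set $x_0:=x^0$. We measure progress by

$$\mathcal E_h(x,y):=\frac{D_f(y,x)}{\varphi(h)}+\frac{D_f(x,y)}{\psi(h)},\qquad E(t):=\mathcal E_t(x^0,x_t),\qquad E(0):=0.$$

The final value depends on $A$ only through $x^*$:

$$E(1)=\Lambda_\ell^2:=\frac{\ell}{e^\ell-1}\,P+\frac{\ell}{1-e^{-\ell}}\,Q,\qquad\Lambda_0^2=P+Q.\tag{7}$$

**Theorem 3.3.** *For $0\le t_1<t_2\le1$,*

$$\operatorname{dist}(x_{t_1},x_{t_2})^2\le(t_2-t_1)\big(E(t_2)-E(t_1)\big).\tag{8}$$

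*In particular, $E$ is nondecreasing and the path has length at most $\Lambda_\ell$.*

*Proof.* Put $h:=t_2-t_1$, and note that $1/\psi-1/\varphi=\ell$ and $\varphi(t)=e^{\ell t}\psi(t)$.

For $x,y\in\operatorname{dom}f$, let $\chi(\tau):=\|y-x\|^2_{x+\tau(y-x)}$. Taylor's formula gives

$$D_f(y,x)=\int_0^1(1-\tau)\chi\,d\tau,\qquad D_f(x,y)=\int_0^1\tau\chi\,d\tau.\tag{9}$$

Thus $\mathcal E_h(x,y)=\int_0^1m\chi$, where $m(\tau):=(1-\tau)/\varphi(h)+\tau/\psi(h)$. The two identities above give $\int_0^1d\tau/m=h$. By Cauchy–Schwarz,

$$\operatorname{dist}(x,y)^2\le\Big(\int_0^1\sqrt\chi\Big)^2\le h\,\mathcal E_h(x,y).\tag{10}$$

This proves (8) when $t_1=0$.

Now let $t_1>0$, and write $\varphi_k:=\varphi(t_k)$ and $\psi_k:=\psi(t_k)$. Since $\varphi_2-\varphi_1=e^{\ell t_1}\varphi(h)$ and $\psi_2-\psi_1=e^{-\ell t_1}\psi(h)$, we have

$$c:=\frac1{\varphi_1}-\frac1{\varphi_2}=\frac1{\psi_1}-\frac1{\psi_2}=\frac{\varphi(h)}{\varphi_2\psi_1}=\frac{\psi(h)}{\varphi_1\psi_2}>0 .$$

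Let $\xi_k:=x_{t_k}-x^0$ and $\zeta_k:=\nabla f(x_{t_k})-\nabla f(x^0)$. By (6),

$$-\nabla f(x^0)-\zeta_k/b_{t_k}\in A(x^0+\xi_k/a_{t_k}).$$

Apply the monotonicity of $A$ to these two inclusions, and expand using the identity

$$\langle\xi_k,\zeta_l\rangle=D_f(x_{t_k},x^0)+D_f(x^0,x_{t_l})-D_f(x_{t_k},x_{t_l}).$$

We obtain

$$\begin{aligned}0&\ge\Big\langle\frac{\xi_1}{\varphi_1}-\frac{\xi_2}{\varphi_2},\ \frac{\zeta_1}{\psi_1}-\frac{\zeta_2}{\psi_2}\Big\rangle\\&=c\big(E(t_1)-E(t_2)\big)+\frac{D_f(x_{t_2},x_{t_1})}{\varphi_2\psi_1}+\frac{D_f(x_{t_1},x_{t_2})}{\varphi_1\psi_2}\\&=c\big(E(t_1)-E(t_2)+\mathcal E_h(x_{t_1},x_{t_2})\big).\end{aligned}$$

Together with (10), this proves (8). The length bound follows by summing over a partition and applying Cauchy–Schwarz. ∎

### 3.3. The algorithm pseudocode

The path may have kinks, so we choose the steps in $t$ by bisection. No function values are needed.

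> **Algorithm 1** (*Contracted proximal Newton algorithm*)
>
> **Initialization:** Choose $x^0\in\operatorname{dom}f$, $\ell\in\mathbb R$ and $\varepsilon\in(0,1/2]$. Set $x:=x^0$.
>
> **Phase 1:** Call Advance$(0,1)$, where Advance$(t_1,t_2)$ does the following.
> 1. Compute $d:=d_{A_{t_2}}(x)$.
> 2. If $\|d\|_x\le1/5$, set $x:=x+d$ and return.
> 3. Otherwise *split* the interval: with $t:=(t_1+t_2)/2$, call Advance$(t_1,t)$ and then Advance$(t,t_2)$.
>
> **Phase 2:** While $\lambda_A(x)>\varepsilon$, set $x:=x+d_A(x)$.

### 3.4. Iteration-complexity analysis

**Theorem 3.4.** *For every maximal monotone $A$ for which (4) is solvable, Phase 1 solves at most $1+72\Lambda_\ell$ subproblems. It ends at a point $x\in\operatorname{dom}f\cap\operatorname{dom}A$ with $\lambda_A(x)\le1/16$. Phase 2 solves at most $1+\lceil\log_2\log_2(1/\varepsilon)\rceil$ subproblems.*

*Proof.* By induction and Lemma 3.1(b), $\operatorname{dist}(x,x_{t_1})\le0.07$ whenever Advance$(t_1,t_2)$ is called. If the interval is split, Lemma 3.1(c) gives

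$$\operatorname{dist}(x_{t_1},x_{t_2})>\ln(7/6)-0.07>1/12 .$$

By (8), $E$ therefore grows by more than $2^j/144$ on every split interval of length $2^{-j}$. These intervals have disjoint interiors. With $N:=12\Lambda_\ell$, there are at most $2^j$ of them, and fewer than $N^22^{-j}$.

If $N\le1$, nothing is split. Otherwise choose $k$ with $N\le2^k<2N$. The total number of splits is at most

$$\sum_{j<k}2^j+\sum_{j\ge k}N^22^{-j}\le2^k+2N^22^{-k}\le3N .$$

The recursion is a binary tree, so it has at most $1+6N$ calls. The last call takes a full step for $A_1=A$, and Lemma 3.1(a) gives $\lambda_A(x)\le1/16$.

In Phase 2 the decrements satisfy $\lambda_{k+1}\le2\lambda_k^2$, hence $\lambda_k\le2^{-2^k}$. ∎

It remains to choose $\ell$. Recall that $D=\min\{P,Q\}$ and $L=|\ln(P/Q)|$.

**Lemma 3.5.** *We have $L\le D+4$. If $|\ell|\ge L$ and $\ell(P-Q)\ge0$, then $\Lambda_\ell^2\le2D(1+|\ell|)$.*

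Thus $\ell=\ln(P/Q)$ needs at most $1+72\sqrt{2D(1+L)}$ subproblems. When $P$ and $Q$ are unknown, we proceed in stages $m=0,1,\dots$. Stage $m$ runs Phase 1 from $x^0$ with $\ell=\pm2^j$ for $j=0,\dots,m$. A run is allowed $2^m/(j+1)^2$ subproblems if $j<m$, and $2^m$ if $j=m$. We stop at the first run that finishes.

**Corollary 3.6.** *This parameter-free procedure completes Phase 1 with*

$$O\Big(\min\Big\{1+D,\ \big(1+\sqrt{D(1+L)}\big)\ln^2(2+L)\Big\}\Big)$$

*subproblems, where the implied constant is absolute.*

*Proof.* Stages $0,\dots,m$ cost $O(2^m)$ in total. If $2^j\ge L$, one of the two runs with $|\ell|=2^j$ needs at most $1+144\sqrt{2^jD}$ subproblems. Taking $j=m$ shows that stage $m$ succeeds once $2^m\ge288^2D+4$.

Next take the least $j\ge0$ with $2^j\ge L$, so that $2^j\le1+2L$. Stage $m$ succeeds once

$$2^m\ge\max\big\{2^j,\ (j+1)^2\big(1+144\sqrt{2^jD}\big)\big\}.$$

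Since $L\le D+4$ implies $L\le4+\sqrt{DL}$, the second bound follows. ∎

Because $D\le\Delta$, Corollary 3.6 recovers the bound of Tran-Dinh et al. (2013) on every instance, up to an absolute constant.

### 3.5. A Riemannian bound for sums of logarithms

Let $f(x)=-\sum_{i=1}^n\ln x_i$. Since $g$ is arbitrary, it can absorb linear terms and affine constraints. This case therefore covers polyhedral barriers and Poisson likelihoods with integer counts.

Rescale the coordinates so that $x^0=\mathbf 1$. Then (4) reads

$$s^*\in A(x^*),\qquad x_i^*=e^{v_i},\qquad s_i^*=e^{-v_i},$$

and $\operatorname{dist}(x^0,x^*)=\|v\|_2$. If $v$ has large entries of both signs, then $P$ and $Q$ are both exponentially large. The next theorem avoids this loss.

**Theorem 3.7.** *Let $f=-\sum_{i=1}^n\ln x_i$ and $R_*:=1+\operatorname{dist}(x^0,x^*)$. There is a deterministic method, requiring no knowledge of $R_*$, that finds $x$ with $\lambda_A(x)\le1/16$ after*

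$$O\big(R_*^4\,(R_*+\ln n)^2\ln(2n)\big)$$

*subproblems, for every maximal monotone $A$ for which (4) is solvable.*

Call an index $i$ *far* if $|v_i|>1$, and *near* otherwise. We follow a weighted path with long steps, and linearize at $x^0$ every coordinate that obstructs them. For near indices this does little harm. A failure therefore exposes a set of small weight that contains a far index.

The state consists of a pair $s\in A(x)$, a parameter $\theta>0$, and shifts $\alpha,\beta\in\mathbb R^n$. Given weights $w_i$, we write

$$X:=x+\theta\alpha,\qquad S:=s+\theta\beta,\qquad r_i:=1+\sqrt{\theta w_i}.$$

To *freeze* $i$ means to reset $\alpha_i,\beta_i$ so that $X_i=S_i=1$, and to append $i$ to a list. Indices that have not been frozen are *active*.

> **Algorithm 2** (*One reweighting round*)
>
> **Input:** $R\ge1$ and weights $w_i\ge e^{2R}$.
>
> **Parameters:** $W:=\sum_iw_i$, $\gamma:=1/(24R^2)$, $K:=(4\ln W)/\gamma$, $\delta:=1/(70K)$, $\theta_j:=(1+\delta)^{-j}$, and $J:=\max\{j:\theta_jW\ge R^2\}$.
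>
> **Initialization:** Make all indices active and set $\theta:=1$. Find $s\in A(x)$ with $x+s=2\cdot\mathbf 1$. Choose the shifts so that $X_i=S_i=r_i$.
>
> **For** $j=1,\dots,J$:
> 1. Record $\kappa_i:=\sqrt{X_i/S_i}$ for active $i$, and then set $\theta:=\theta_j$. Keeping the shifts fixed, find the new pair $s\in A(x)$ with $X_i/\kappa_i+\kappa_iS_i=2r_i$ for active $i$ and $X_i+S_i=2$ for frozen $i$.
> 2. Put $u_i:=X_i/\kappa_i-r_i$ for active $i$. Set $e_j:=\theta^{-1}\sum_{\rm active}u_i^2$ and $M:=\max\{1,\sqrt{e_j/(\gamma W)}\}$. Freeze all *fast* indices, namely the active ones with $|u_i|>Mr_i/2$.
> 3. If $M>1$, go to **Failure**.
> 4. Freeze, one at a time, the *skewed* indices, namely the active ones with $w_i\le4\gamma W$ and $\max\{X_i/S_i,S_i/X_i\}>K^2r_i^2$.
>
> **Finish:** Let $\hat x_i:=\sqrt{X_i/S_i}$ for active $i$ and $\hat x_i:=1$ for frozen $i$. Run Phase 1 of Algorithm 1 from $\hat x$ with $\ell=0$, for at most $1+72R\sqrt{6\ln W}$ subproblems. If it finishes, report success and stop.
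>
> **Failure:** Return the longest initial segment $V$ of the list whose weight is at most $8\gamma W$.

Step 1 is one subproblem, with the metric $\nabla^2f(\kappa)$, where $\kappa_i:=1$ for frozen $i$. Whenever the loop continues, every active index has $|u_i|\le r_i/2$, so that $X_i,S_i>0$. The round is therefore well defined. Since $J\delta\le2\ln W$, it costs $O(R^2\ln^2W)$ subproblems.

**Lemma 3.8.** *If $R\ge\|v\|_2$ and Algorithm 2 fails, then $V$ contains a far index.*

*Proof of Theorem 3.7.* Fix $R\ge1$ and start from $w_i=e^{2R}$. Run at most $\lfloor3R^2\ln n\rfloor+1$ rounds, doubling the weights in $V$ after each failure. After $N$ failures,

$$W\le ne^{2R}(1+8\gamma)^N\le ne^{2R}e^{N/(3R^2)}.$$

Hence $\ln W\le2(R+\ln n)$ in every round, and the total cost is $O(R^4(R+\ln n)^2\ln(2n))$.

Suppose that $R\ge\|v\|_2$, so there are at most $R^2$ far indices. After $N\ge1$ failures, Lemma 3.8 shows that one of them has been doubled at least $N/R^2$ times. Thus $2^{N/R^2}\le ne^{N/(3R^2)}$, which gives $N\le3R^2\ln n$. So some round succeeds.

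Finally, try $R=1,2,4,\dots$ in turn. By Theorem 3.4, any success yields $\lambda_A(x)\le1/16$, and the costs sum geometrically. ∎

## 4. Application to graph selection

**Quantification:** Apply Algorithm 1 to (1) from a matrix $\Theta_0\succ0$ whose inverse is known, for example a diagonal one. At the iterate $\Theta$, with $a=a_t$ and $b=b_t$, set

$$Y(U):=(1-b)\Theta_0^{-1}+b(\widehat\Sigma+\rho U).$$

By (6), the direction is $d=\Theta-\Theta Y(U)\Theta$, where $U$ is a subgradient of the $\ell_1$-norm at $\Theta+d-(1-a)\Theta_0$. This is the optimality condition of the following problem over symmetric matrices:

$$\min_{\|\operatorname{vec}U\|_\infty\le1}\ \tfrac12\operatorname{tr}\big((\Theta Y(U))^2\big)-\operatorname{tr}\big((2\Theta-(1-a)\Theta_0)\,Y(U)\big).$$

The decrement is given by $\lambda^2=\operatorname{tr}((I-\Theta Y(U))^2)$. For $a=b=1$, we recover the dual subproblem of Tran-Dinh et al. (2013). As in their method, projected gradient steps and the outer update need matrix products, but no factorization or inversion.

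**Complexity:** Let $e^{v_1},\dots,e^{v_p}$ be the eigenvalues of $\Theta_0^{-1}\Theta^*$. Then

$$P=\sum_i(e^{v_i}-1-v_i),\qquad Q=\sum_i(e^{-v_i}-1+v_i).$$

These are twice the two Kullback–Leibler divergences between the initial and the fitted Gaussian models.

**Corollary 4.1.** *(a) Let $e^\ell=1+\operatorname{tr}\widehat\Sigma/(p\rho)$ and $\Theta_0=\rho^{-1}e^{-\ell}I$. Then Phase 1 solves at most $1+72\sqrt p\,(1+\ell)$ subproblems.*

*(b) Suppose that $\Theta_0\preceq\Theta^*\preceq e^\ell\Theta_0$ and $\operatorname{rank}(\Theta^*-\Theta_0)\le k$. Then Phase 1 solves at most $1+72\sqrt k\,\ell$ subproblems, for any $p$ and with any convex regularizer in (1).*

*Proof.* (a) Optimality gives $(\Theta^*)^{-1}=\widehat\Sigma+\rho U^*$, where $U^*$ is an $\ell_1$-subgradient at $\Theta^*$. As $U^*_{ii}=1$, taking traces yields $\sum_ie^{-v_i}=p$. Multiplying by $\Theta^*$ before taking traces yields $p\ge\rho\operatorname{tr}\Theta^*$, that is, $\sum_ie^{v_i}\le pe^\ell$. By Jensen's inequality, $0\le Q=\sum_iv_i\le p\ell$, and so $P\le pe^\ell$. Therefore

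$$\Lambda_\ell^2\le(1+\ell)(e^{-\ell}P+Q)\le p(1+\ell)^2.$$

(b) The contribution of $v_i$ to (7) increases from $0$ to $\ell^2$ on $[0,\ell]$, and at most $k$ of the $v_i$ are nonzero. ∎

## 5. Comparison on explicit instances

**Sharpness of Theorem 3.3:** Take $f(x)=-k\ln x$ with $k\ge1$, $g(x)=ke^{-\ell}x$ and $x^0=1$. Then $\operatorname{dist}(x^0,x^*)=\sqrt k\,|\ell|=\Lambda_\ell$, so the length bound is attained. By (3), any method whose steps have local norm at most $1/2$ needs $\Lambda_\ell/\ln2-O(1)$ steps here. We make no optimality claim for methods with longer steps.

**An exponential gain over damped steps:** For $m\ge4$, take

$$f(\xi,y)=-\ln\xi+\tfrac12y^2,\qquad g(\xi,y)=\frac{\xi}{m^2}+m\Big|y+\frac\xi m-m\Big|,\qquad x^0=(1,0).$$

Then $x^*=(m^2,0)$, $Q\le2\ln m$ and $\Delta\ge m^2-1$. Corollary 3.6 gives $O(\ln m)$ subproblems.

On the box $1\le\xi\le2$, $0\le y\le m/4$, the optimality conditions show that the proximal Newton direction is

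$$d_\xi=\xi-\frac{\xi^2}{m^2}+\frac{z\xi^2}{m},\qquad d_y=z-y,\qquad z:=\frac{m(1-\xi/m^2)^2}{1+\xi^2/m^2}\in\Big[\frac m2,m\Big].$$

Hence $0\le d_\xi\le6$ and $\lambda\ge d_y\ge m/4\ge1$. The step size $1/(1+\lambda)$ raises $\xi$ by at most $24/m$ and $y$ by at most $1$. The damped phase of Tran-Dinh et al. (2013) therefore lasts at least $m/24$ iterations.

The classical path of minimizers of $F-(1-t)\langle\nabla F(x^0),\cdot\rangle$ is also long. At $t=1/4$, it passes through the point with $1/\xi=1/2+1/(4m^2)$ and $y=m/4$. Its length is thus at least $m/2$.

**An exponential gain over the divergences:** Take $f=-\sum_i\ln x_i$, $x^0=\mathbf 1$, and any regularizer for which $x^*=(n,1/n,1,\dots,1)$, up to an unknown permutation. Then $P=Q=n+1/n-2$, and the barrier parameter is $n$. Even the square roots of $D$, $\Delta$ and $\nu$ are $\Omega(\sqrt n)$. The distance, however, is $\sqrt2\ln n$, and Theorem 3.7 gives $O(\ln^7n)$ subproblems.

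## 6. Conclusions

The global cost of proximal Newton methods can be bounded through the self-concordant term alone, with the regularizer entering only through the location of the solution. For sums of logarithms, the cost is polynomial in the Riemannian distance and in the logarithm of the dimension. We have not optimized that polynomial, and we do not know whether a similar bound holds for $-\log\det$. Our results count exactly solved subproblems and leave inexact solves open.

## References

- Clarkson, K. L. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42, 1995.
- Doikov, N. and Nesterov, Y. Affine-invariant contracting-point methods for convex optimization. *Math. Program.*, 198, 2023.
- Dvurechensky, P. and Nesterov, Y. Improved global performance guarantees of second-order methods in convex minimization. arXiv:2408.11022, 2024.
- Hildebrand, R. Optimal step length for the Newton method near the minimum of a self-concordant function. arXiv:2003.08650, 2020.
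- Kojima, M., Megiddo, N. and Mizuno, S. A primal-dual infeasible-interior-point algorithm for linear programming. *Math. Program.*, 61, 1993.
- Li, J., Andersen, M. S. and Vandenberghe, L. Inexact proximal Newton methods for self-concordant functions. *Math. Methods Oper. Res.*, 85, 2017.
- Nesterov, Y. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.
- Nesterov, Y. and Nemirovski, A. Primal central paths and Riemannian distances for convex sets. *Found. Comput. Math.*, 8, 2008.
- Nesterov, Y. and Todd, M. J. On the Riemannian geometry defined by self-concordant barriers and interior-point methods. *Found. Comput. Math.*, 2, 2002.
- Permenter, F. A geodesic interior-point method for linear optimization over symmetric cones. arXiv:2008.08047, 2020.
- Rockafellar, R. T. and Wets, R. J-B. *Variational Analysis.* Springer, 1998.
- Tran-Dinh, Q., Kyrillidis, A. and Cevher, V. A proximal Newton framework for composite minimization: Graph learning without Cholesky decompositions and matrix inversions. *ICML*, 2013. arXiv:1301.1459.
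- Tran-Dinh, Q., Kyrillidis, A. and Cevher, V. Composite self-concordant minimization. *J. Mach. Learn. Res.*, 16, 2015.
- Tran-Dinh, Q., Sun, T. and Lu, S. Self-concordant inclusions: A unified framework for path-following generalized Newton-type algorithms. arXiv:1707.07403, 2017.
- Tran-Dinh, Q., Ling, L. and Toh, K.-C. A new homotopy proximal variable-metric framework for composite convex minimization. arXiv:1812.05243, 2018.

# Supplementary material

## A. The proofs of technical statements

### A.1. The proof of Lemma 3.1

(a) Write $d=d_B(x)$. Apply (5) at the point $x^+$, with $y=x^+$ and $w=-\nabla f(x)-\nabla^2f(x)d\in B(x^+)$. By (2),

$$\lambda_B(x^+)\le\|\nabla f(x^+)-\nabla f(x)-\nabla^2f(x)d\|^*_{x^+}\le\frac{\lambda^2}{(1-\lambda)^2}.$$

(b) By (a), the successive decrements from $x^+$ onward are at most $1/16,\ 1/225,\ 1/224^2,\dots$. By (3), the corresponding steps have total length at most

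$$\ln\tfrac{16}{15}+\ln\tfrac{225}{224}+10^{-4}<0.07 .$$

The iterates thus stay in the compact set $\{y:\|y-x^+\|_{x^+}\le e^{0.07}-1\}\subset\operatorname{dom}f$, on which the local norms are uniformly equivalent. Hence they converge. Since the graph of $B$ is closed, the limit is a zero of $\nabla f+B$, and so equals $z$.

(c) Suppose that $\operatorname{dist}(x,z)\le\ln(7/6)$. Then $r:=\|z-x\|_x\le1/6$ by (3). Using (5) with $y=z$ and $w=-\nabla f(z)$, and then (2), we get $\lambda\le r+r^2/(1-r)\le1/5$. ∎

### A.2. The proof of Lemma 3.2

Put $\bar x:=x^0+a_t(x^*-x^0)\in\operatorname{dom}f$ and $c:=(1-b_t)\nabla f(x^0)+b_t\nabla f(x^*)$. Then $-c\in A_t(\bar x)$, so $T:=\nabla f+A_t$ is maximal monotone.

For each $\tau>0$, there is therefore a point $y_\tau$ with $-\tau(y_\tau-\bar x)\in T(y_\tau)$. Monotonicity of $A_t$ gives $\langle\nabla f(y_\tau)-c,\,y_\tau-\bar x\rangle\le0$. By convexity, $h(y_\tau)\le h(\bar x)$ for $h:=f-\langle c,\cdot\rangle$.

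Up to a constant, $h=(1-b_t)D_f(\cdot,x^0)+b_tD_f(\cdot,x^*)$, which has bounded sublevel sets. So $y_\tau$ has a limit point as $\tau\to0$. This point is a zero of $T$, because the graph of $T$ is closed. Uniqueness follows from strict monotonicity. ∎

### A.3. The proof of Lemma 3.5

By symmetry, assume $P\ge Q$. For $\ell\ge L$,

$$\Lambda_\ell^2=\frac{\ell}{1-e^{-\ell}}\,(e^{-\ell}P+Q)\le2Q(1+\ell).$$

For the bound on $L$, take $\chi$ as in (9) with $x=x^0$ and $y=x^*$, and let $r:=\chi(0)^{1/2}$. Self-concordance says that $\chi^{-1/2}$ is 1-Lipschitz. Thus $\chi(\tau)\ge(\tau+1/r)^{-2}$, and (9) gives $Q\ge\ln(1+r)-1$.

Let $h:=1/(2+2r)$. For $\tau\le h$ we have $\chi(\tau)^{-1/2}\ge1/r-h\ge h$, and hence $\chi(\tau)\le4\chi(\tau+h)$. It follows that

$$P\le\int_0^1\chi\le5\int_h^1\chi\le\frac{5Q}{h}\le10\,e^{Q+1}Q .$$

Therefore $L\le Q+4$. ∎

### A.4. The proof of Lemma 3.8

The parameters satisfy $\ln W\ge2$, $K\ge192$ and $\delta<10^{-4}$, and $R^2/\theta\le W$ throughout the round. Put $C:=4W\ln W=\gamma KW$.

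Since $\theta w_i\le r_i^2$, the fast indices of step $j$ have total weight at most

$$4e_j/M^2\le4\gamma W.\tag{11}$$

In particular, every frozen index has $w_i\le4\gamma W$.

**The potential.** Define $G_i:=(X_i-x_i^*)(S_i-s_i^*)$ and

$$\Phi:=\frac1\theta\Big(\sum_iG_i-\langle x-x^*,s-s^*\rangle\Big)=\langle\beta,x-x^*\rangle+\langle\alpha,s-s^*\rangle+\theta\langle\alpha,\beta\rangle .$$

Monotonicity of $A$ gives

$$\Phi\le\theta^{-1}\sum_iG_i.\tag{12}$$

Initially $G_i\ge0$, because $r_i\ge e^{|v_i|}$. Also, $x_i+s_i=2$ implies $(x_i-x_i^*)(s_i-s_i^*)\le(\cosh v_i-1)^2\le w_i$. So $\Phi\ge-W$ at the start. There we set $u_i:=0$ and $e_0:=0$.

For an active index with $|u_i|\le r_i/2$, write

$$\mu_i:=\sqrt{X_iS_i}=\sqrt{r_i^2-u_i^2},\qquad\eta_i:=\tfrac12\ln(X_i/S_i)-v_i,\qquad c_i:=\cosh\eta_i-1 .$$

Then

$$\mu_i\ge0.86\,r_i,\qquad0\le r_i-\mu_i\le|u_i|/2,\qquad G_i=(\mu_i-1)^2-2\mu_ic_i.\tag{13}$$

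For a frozen near index, $X_i+S_i=2$ gives

$$G_i\le(\cosh v_i-1)^2\le v_i^2.\tag{14}$$

**The effect of Step 1.** Mark the values before the step by a minus sign. The parameter $\theta$ decreases by $\delta\theta_j$ while the shifts stay fixed. Expanding, we find

$$\langle X-X^-,S-S^-\rangle=\langle x-x^-,s-s^-\rangle-\delta\theta_j(\Phi-\Phi^-).$$

The first term on the right is nonnegative by monotonicity. On the left, a frozen index contributes at most $0$. An active index has $X_i=\kappa_i(r_i+u_i)$ and $S_i=(r_i-u_i)/\kappa_i$, so it contributes $(r_i-\mu_i^-)^2-u_i^2$.

Now $r_i-\mu_i^-$ is the difference of the two nonnegative numbers

$$r_i^--\mu_i^-\le|u_i^-|/2\qquad\text{and}\qquad r_i^--r_i\le\delta\sqrt{\theta_jw_i}/2 .$$

Its square is at most the sum of their squares. Therefore

$$\Phi-\Phi^-\ge\frac{e_j-0.3\,e_{j-1}}{\delta}-\frac{\delta W}{4}.\tag{15}$$

After the step, every active index satisfies

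$$G_i=(r_i-1)^2-u_i^2-2r_ic_i^--2u_i\sinh\eta_i^-.\tag{16}$$

**The effect of freezing a near index.** Freezing leaves $(x,s)$ unchanged and replaces $G_i$ by $-2(\cosh v_i-1)\ge-2v_i^2$. It therefore adds at least $-(G_i+2v_i^2)/\theta$ to $\Phi$, where $G_i$ is the value before freezing. Over the whole round, the terms $2v_i^2/\theta$ sum to at most $2W$. We bound $G_i$ in the two possible cases.

If $i$ is fast, then $w_i\le4\gamma W$, and $i$ was not skewed before this step. Hence $\exp|\eta_i^-|\le2.72Kr_i^-\le2.75Kr_i$. Since $r_i<2|u_i|$, (16) gives

$$G_i\le3u_i^2+5.5Ku_i^2\le7Ku_i^2=0.1\,u_i^2/\delta.\tag{17}$$

If $i$ is skewed, then $2\cosh\eta_i\ge Kr_i/2.72$. By (13),

$$G_i=\mu_i^2+1-2\mu_i\cosh\eta_i\le(2-0.31K)r_i^2\le-K\theta w_i/4.\tag{18}$$

**An invariant.** Call a moment *regular* if all steps so far had $M=1$, the fast indices of the latest step have been frozen, and no far index has been frozen. The initial moment is regular.

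At a regular moment after step $j$, let $w_{\rm fast}$ and $w_{\rm skew}$ be the total weights of the two kinds of frozen indices, and let $w_{\rm fr}$ be their sum. Add up (15), (17) and (18), using the initial bound on $\Phi$ and $j\delta\le2\ln W$. Since $w_{\rm fast}\le4\sum_{l\le j}e_l$ by (11), we get

$$\Phi\ge\frac{0.6}{\delta}\sum_{l\le j}e_l+\frac K4w_{\rm skew}-3W-\frac{W\ln W}2\ \ge\ \frac K4w_{\rm fr}-3W-\frac{W\ln W}2.\tag{19}$$

For an upper bound, note that (13) gives $(\mu_i-1)^2\le\theta w_i+u_i^2/4$ for active $i$. Combining this with (12), (14) and $e_j\le\gamma W$, we obtain

$$\Phi\le3W-\Gamma,\qquad\Gamma:=\frac2\theta\sum_{\rm active}\mu_ic_i\ge0 .$$

The two bounds give $Kw_{\rm fr}/4+\Gamma\le C$. So at every regular moment,

$$w_{\rm fr}\le4\gamma W\qquad\text{and}\qquad\Gamma\le C.\tag{20}$$

**If the list contains a far index, so does $V$.** Consider the first far index in the list. If it is fast, the moment before its step is regular. If it is skewed, the moment before it is frozen is regular. In both cases, (11) and (20) show that the list up to and including this index has weight at most $8\gamma W$. Hence the index belongs to $V$.

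**If the list contains no far index, the round succeeds.** Suppose first that step $j$ has $M>1$, so that $e_j=M^2\gamma W>e_{j-1}$. The moment before this step is regular. By (15) and (19), immediately after Step 1 we have

$$\Phi\ge0.7\,e_j/\delta-C .$$

We bound the same value from above by (12). The frozen indices contribute at most $W$ by (14). The fast ones are near, so they contribute at most $0.1e_j/\delta$ by (17). For the remaining indices, $|u_i|\le Mr_i/2$, and

$$2|u_i\sinh\eta_i^-|\le2|u_i|\Big(c_i^-+\sqrt{2c_i^-}\Big)\le2|u_i|c_i^-+u_i^2+2c_i^- .$$

Since $r_i\ge1$, (16) gives $G_i\le\theta w_i+Mr_ic_i^-$. As $r_i\le r_i^-\le\mu_i^-/0.86$, these indices contribute at most $W+M\Gamma^-\le W+MC$.

Altogether, $0.6\,e_j/\delta\le C+2W+MC\le3MC$. This means

$$M^2\gamma W=e_j\le5\delta MC=M\gamma W/14,$$

which contradicts $M>1$.

The loop therefore runs to its end, and the final moment is regular. There $\theta_JW<(1+\delta)R^2$. By (13) and (20),

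$$\begin{aligned}D_f(x^*,\hat x)+D_f(\hat x,x^*)&=\sum_{\rm active}2c_i+\sum_{\rm frozen}2(\cosh v_i-1)\\&\le\frac{\theta_JC}{0.86}+2R^2\le6R^2\ln W.\end{aligned}$$

By Theorem 3.4 with $\ell=0$, the final run finishes within its budget. ∎
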